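\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\def\g{\mathbf{g}}
\def\u{\mathbf{u}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\bw{\bar{\mathbf{w}}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{Analyzing Stratified Minibatch Stochastic Gradient Descent\\ using One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified sampling lowers the variance of minibatch Stochastic Gradient Descent (SGD). Zhao and Zhang quantified the benefit in two convergence theorems, one for decreasing and one for constant step sizes. Their two proofs are separate, and the second relies on co-coercivity of the gradient. We derive both theorems, with the original constants and step size ranges, from one completed square. The first follows by evaluating the resulting function at two points. The second follows by subtracting two copies of it, which leaves an affine function that is bounded on a sphere. The argument starts from the definitions and quotes no result of convex analysis.
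\end{abstract}

\section{Introduction}
Minibatch SGD replaces the gradient of a training objective by an estimate built from a few examples. Zhao and Zhang~\cite{zz} proposed to cluster the data and to draw a prescribed number of examples from each cluster. Their main theoretical result is a pair of bounds on the optimization error in terms of the variances of these estimates \cite[Theorems~1 and~2]{zz}. The second bound is the harder one. It allows steps longer than the inverse smoothness constant, and its rate at the longest permitted step is the exact worst-case rate of gradient descent, so a proof can afford no loss.

This paper proves both bounds with one tool: the gap $Q_\w$ between the objective and the quadratic model that a gradient step from $\w$ minimizes. The hypotheses say that $Q_\w$ is small near $\w$. Completing the square says that $Q_\w$ is, up to a constant, a squared distance minus a multiple of the objective. For the first bound we compare the values of $Q_\w$ at the optimum $\w^*$ and at the next iterate. For the second we note that $Q_{\w^*}-Q_\w$ is affine, and that its slope is twice the error after an exact gradient step. Since this affine function is small on the sphere with diameter $[\w^*,\w]$, its slope is small.

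Section~\ref{sec:related} credits the earlier work on which we draw. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:comparison} compares the argument with the other available proofs, and Section~\ref{sec:conclusion} gives a summary.

\section{Related Work}
\label{sec:related}
Bounds for short steps are usually obtained by telescoping a three-point inequality, as in Beck and Teboulle~\cite{bt} and, with noise, Lan~\cite{lan}. Mairal~\cite[Lemma~2.1]{mairal} derived the deterministic inequality from the gap between a surrogate and the objective. Our $Q_\w$ is that gap, rescaled, and our proof of Theorem~\ref{thm:decreasing} is a stochastic version of his argument. Kulunchakov and Mairal~\cite[Section~3.1]{km} used estimate sequences to prove a relation that contains the one-step estimate \cite[Lemma~1]{zz}.

Longer steps are usually handled through co-coercivity. This is the route of Nesterov~\cite[Theorems~2.1.5, 2.1.12 and~2.1.15]{nesterov}, and also that of~\cite{zz}. The sharp contraction factor of a gradient step is classical; see Polyak~\cite[Section~1.4]{polyak} and Taylor, Hendrickx and Glineur~\cite{thg}. Recently, Berg Thomsen et al.~\cite{simple} simplified the proof of the sharp one-step bound on function values, starting from interpolation inequalities. They enlarge the smoothness constant to match the step size, and the first line of our proof of Lemma~\ref{lem:contraction} has the same effect.

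The work closest to Lemma~\ref{lem:contraction} is that of Berger, Absil, Jungers and Nesterov~\cite[Theorem~4.1]{bajn} and of Wachsmuth and Wachsmuth~\cite[Lemma~2.1]{ww}. They show that a two-sided bound on the Taylor remainder makes the gradient Lipschitz, by adding four inequalities in which the function values cancel. We use the same cancellation. Our contribution is to replace the accompanying calculation by an observation about an affine function on a sphere, and to obtain both stochastic theorems from a single identity.

\section{Convergence of Minibatch SGD with Stratified Sampling}
\label{sec:main}
\subsection{Preliminaries}
All norms are Euclidean. Let $H\ge0$ and $\gamma>0$.
\begin{definition}
A differentiable function $P:\R^d\to\R$ is $H$-strongly convex and $(1/\gamma)$-smooth when
\begin{equation}\label{eq:hyp}
\frac H2\|\u-\w\|^2\le P(\u)-P(\w)-\langle\nabla P(\w),\u-\w\rangle\le\frac1{2\gamma}\|\u-\w\|^2
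\qquad(\u,\w\in\R^d).
\end{equation}
\end{definition}
These are the inequalities of Definitions~1 and~3 in~\cite{zz}.

\subsection{Problem Setting}
The objective is $P=\frac1n\sum_{s=1}^n\phi_s$, where each $\phi_s$ is differentiable. We assume throughout that $P$ satisfies~\eqref{eq:hyp} and has a minimizer $\w^*$, so that $\nabla P(\w^*)=0$. The individual $\phi_s$ need not be convex.

\subsection{Algorithm}
The method of~\cite{zz} starts at $\w_1=0$. At step $t$ it chooses, possibly depending on the past, a partition of $[n]=\{1,\dots,n\}$ into nonempty clusters $\C_1^t,\dots,\C_k^t$, together with sample sizes $b_1^t,\dots,b_k^t\ge1$. It draws a list $\B_i^t$ of $b_i^t$ independent uniform samples from each $\C_i^t$ and sets
\[
\w_{t+1}=\w_t-\eta_t\g_t,\qquad
\g_t=\frac1n\sum_{i=1}^k\frac{|\C_i^t|}{b_i^t}\sum_{s\in\B_i^t}\nabla\phi_s(\w_t).
\]
Let $\E_t$ denote expectation over these samples, given everything that precedes them. The $i$-th term of the outer sum has mean $\sum_{s\in\C_i^t}\nabla\phi_s(\w_t)$, so $\E_t\g_t=\nabla P(\w_t)$. Write $V_t=\E_t\|\g_t-\nabla P(\w_t)\|^2$ for the variance. Then $\w_{t+1}$ has conditional mean $\bw_t=\w_t-\eta_t\nabla P(\w_t)$, and
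\begin{equation}\label{eq:var}
\E_t\|\w_{t+1}-\bw_t\|^2=\eta_t^2V_t,\qquad
\E_t\|\w_{t+1}-\w^*\|^2=\|\bw_t-\w^*\|^2+\eta_t^2V_t,
\end{equation}
the second equality holding because the cross term has mean zero. We need nothing else about the sampling. We abbreviate $R_t=\E\|\w_t-\w^*\|^2$, so that $R_1=\|\w^*\|^2$.

\subsection{Analysis}
For a step size $\eta>0$ and a point $\w$, put $\bw=\w-\eta\nabla P(\w)$ and
\[
Q_\w(\u)=\|\u-\w\|^2-2\eta\big[P(\u)-P(\w)-\langle\nabla P(\w),\u-\w\rangle\big].
\]
\begin{lemma}\label{lem:square}
There is a number $c_\w$ such that, for every $\u\in\R^d$,
\begin{gather}
(1-\eta/\gamma)\|\u-\w\|^2\le Q_\w(\u)\le(1-\eta H)\|\u-\w\|^2,\label{eq:size}\\
Q_\w(\u)=\|\u-\bw\|^2-2\eta P(\u)+c_\w.\label{eq:square}
\end{gather}
\end{lemma}
\begin{proof}
The bounds~\eqref{eq:size} restate~\eqref{eq:hyp}. For~\eqref{eq:square}, complete the square:
\[
\|\u-\w\|^2+2\eta\langle\nabla P(\w),\u-\w\rangle=\|\u-\bw\|^2-\eta^2\|\nabla P(\w)\|^2.\qedhere
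\]
\end{proof}

Evaluating $Q_\w$ at two points gives the bound for decreasing step sizes.
\begin{thm}[{\cite[Theorem~1]{zz}}]\label{thm:decreasing}
Let $a\ge1/\gamma-H$ and $\eta_t=1/(a+Ht)$. For every $T\ge1$,
\[
\min_{t\in[T]}\E P(\w_{t+1})-P(\w^*)
\le\frac1T\sum_{t=1}^T\E P(\w_{t+1})-P(\w^*)
\le\frac1T\Big[\frac a2\|\w^*\|^2+\E\sum_{t=1}^T\frac{V_t}{a+Ht}\Big].
\]
\end{thm}
\begin{proof}
Take $\eta=\eta_t$. Since $\eta_t\le\gamma$, we have $Q_{\w_t}\ge0$. By~\eqref{eq:size}, and then by \eqref{eq:square} and~\eqref{eq:var},
\begin{align*}
(1-\eta_tH)\|\w_t-\w^*\|^2
&\ge\E_t\big[Q_{\w_t}(\w^*)-Q_{\w_t}(\w_{t+1})\big]\\
&=2\eta_t\E_t\big[P(\w_{t+1})-P(\w^*)\big]+\E_t\|\w_{t+1}-\w^*\|^2-2\eta_t^2V_t.
\end{align*}
Divide by $2\eta_t$ and take expectations:
\[
\E P(\w_{t+1})-P(\w^*)\le\frac{a+H(t-1)}2R_t-\frac{a+Ht}2R_{t+1}+\frac{\E V_t}{a+Ht}.
\]
When we sum over $t\in[T]$, the terms in $R$ telescope to at most $\frac a2R_1$. This proves the second inequality of the theorem. The first says that a minimum is at most an average.
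\end{proof}

With exact gradients this is a rate of $O(1/T)$. The linear rate comes from subtracting two copies of $Q$.
\begin{lemma}\label{lem:contraction}
Let $0<\eta\le\frac2{H+1/\gamma}$ and $\rho=1-\eta H$. Then $\|\bw-\w^*\|\le\rho\|\w-\w^*\|$ for every $\w$.
\end{lemma}
\begin{proof}
The condition on $\eta$ says that $1-\eta/\gamma\ge-\rho$, so~\eqref{eq:size} gives $|Q_\w(\u)|\le\rho\|\u-\w\|^2$ for all $\u,\w$. We may assume $r=\|\w-\w^*\|>0$. A point $\u$ on the sphere with diameter $[\w^*,\w]$ satisfies $\u-\w^*\perp\u-\w$, and hence
\[
|Q_{\w^*}(\u)-Q_\w(\u)|\le\rho\big(\|\u-\w^*\|^2+\|\u-\w\|^2\big)=\rho r^2.
\]
The gradient step fixes $\w^*$, so~\eqref{eq:square} gives
\[
Q_{\w^*}(\u)-Q_\w(\u)=2\langle\bw-\w^*,\u\rangle+\text{constant}.
\]
On a sphere of diameter $r$, the largest and smallest values of this affine function differ by $2\|\bw-\w^*\|\,r$. Therefore $2\|\bw-\w^*\|\,r\le2\rho r^2$.
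\end{proof}

The bound for constant step sizes now follows by iteration.
\begin{thm}[{\cite[Theorem~2]{zz}}]\label{thm:constant}
Let $\eta_t=\eta\in(0,\frac2{H+1/\gamma}]$ and $\alpha(\eta)=1-\frac{2\eta H/\gamma}{H+1/\gamma}$. For every $T\ge1$,
\[
\E P(\w_{T+1})-P(\w^*)\le\frac{\alpha(\eta)^T}{2\gamma}\|\w^*\|^2+\frac{\eta^2}{2\gamma}\sum_{t=1}^T\alpha(\eta)^{T-t}\,\E V_t,
\]
where $0^0=1$. The bound remains true with $(1-\eta H)^2\le\alpha(\eta)$ in place of $\alpha(\eta)$.
\end{thm}
\begin{proof}
By~\eqref{eq:var} and Lemma~\ref{lem:contraction}, $R_{t+1}\le\rho^2R_t+\eta^2\E V_t$. Apply the upper bound in~\eqref{eq:hyp} at $\w=\w^*$ and unroll this recursion:
\[
\E P(\w_{T+1})-P(\w^*)\le\frac{R_{T+1}}{2\gamma}
\le\frac1{2\gamma}\Big[\rho^{2T}\|\w^*\|^2+\eta^2\sum_{t=1}^T\rho^{2(T-t)}\,\E V_t\Big].
\]
Finally, $\rho^2=1-\eta H(2-\eta H)\le\alpha(\eta)$, because $2-\eta H\ge\frac{2/\gamma}{H+1/\gamma}$.
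\end{proof}

When $H>0$, the factor $\alpha(\eta)$ decreases from $1$ to $\big(\frac{H-1/\gamma}{H+1/\gamma}\big)^2$ as $\eta$ runs through its range, so exact gradients give linear convergence. The version with $(1-\eta H)^2$ is attained. For $\phi_s(\w)=\frac H2\|\w-\x_s\|^2$ and $\gamma=1/H$ we have $\bw-\w^*=\rho(\w-\w^*)$ and $P(\w)-P(\w^*)=\frac1{2\gamma}\|\w-\w^*\|^2$. The last display is then an equality for all data $\x_s$, all stratifications and all $T$.

\section{Comparison}
\label{sec:comparison}
We now compare Section~\ref{sec:main} with the shortest other proofs that we know how to assemble from the literature.

\subsection{Comparison Setup}
We count everything between the hypothesis~\eqref{eq:hyp} and the two theorems. In particular, a proof that quotes co-coercivity or an interpolation inequality must include its derivation. This matters because \cite[Lemma~2]{zz}, applied to the pair $(\w,\w^*)$, is an algebraic rearrangement of our Lemma~\ref{lem:contraction} at the longest step. To quote it is to assume the main difficulty of Theorem~\ref{thm:constant}.

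\subsection{Evaluation of the Proofs}
Each alternative proves Theorem~\ref{thm:decreasing} by a three-point estimate, which in its best form is comparable in length to ours. It then needs one of the following additional arguments for Theorem~\ref{thm:constant}.

First, the co-coercivity proof~\cite{nesterov,zz} introduces $P-\frac H2\|\cdot\|^2$ and checks that it is convex and smooth. It proves co-coercivity for this function by subtracting a linear term, minimizing a quadratic upper bound and symmetrizing. It then translates the result back to $P$ and inserts it into the expansion of $\|\bw-\w^*\|^2$. Lemma~\ref{lem:contraction} needs none of these steps, and it does not divide by $1/\gamma-H$, which may vanish.

Second, the Hessian proof~\cite{polyak} integrates $I-\eta\nabla^2P$ along a segment and bounds its norm by its eigenvalues. It is short, but~\eqref{eq:hyp} does not make $P$ twice differentiable. At full strength it also requires a smoothing and limiting argument.

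Third, one can apply the theorem of~\cite{bajn,ww} to $\frac12\|\cdot\|^2-\eta P$. Its proof introduces two test points depending on a parameter, adds four inequalities, applies the parallelogram law and chooses the parameter. Our gain over this route is the smallest of the three, since the test points finally chosen in~\cite{bajn} are antipodal points of our sphere. In our proof the test points are never computed and there is no parameter to choose. The cancellation is read off from~\eqref{eq:square}, which Theorem~\ref{thm:decreasing} needs anyway.

\section{Conclusion}
\label{sec:conclusion}
Both convergence theorems of Zhao and Zhang follow from the two lines of Lemma~\ref{lem:square}: one by evaluating $Q_\w$ at two points, the other by bounding $Q_{\w^*}-Q_\w$ on a sphere. The proofs keep the original hypotheses, constants and step size ranges, and they yield the classical sharp factor $(1-\eta H)^2$ with no extra work. Since the sampling enters only through~\eqref{eq:var}, they apply to any conditionally unbiased, square-integrable gradient estimator.

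\end{document}
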